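\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\sg}{\operatorname{sign}}
\newcommand{\D}[1]{\| #1 \|_{rng}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Undecidability of Sampled Signum Consensus]{From Chattering to Computation: Practical Consensus of the Sampled Signum Protocol on Weighted Directed Graphs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In continuous time, Strong Consensus of the signum protocol on a weighted directed graph is decided by the sign of an explicit quantity, the Polarization Index of Li, Wang and Li. We prove that no computable criterion exists once the protocol is sampled synchronously, even though signs are exact, all interactions are attractive and there are no disturbances. We construct one strongly connected directed graph with fixed integer weights on all edges but one, and an explicit sequence of rational weights for the remaining edge. For each of these weights, either every solution reaches agreement to within a multiple of the sampling period, in time linear in the initial disagreement, or the disagreement grows linearly from an open set of initial states. No algorithm can tell the two cases apart, and the answer does not depend on the sampling period. The proof shows that chattering can organize a group of agents, from any initial state, into a moving digital computer.
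\end{abstract}

\maketitle

\section{Introduction}
A consensus protocol is a local rule meant to bring the states of a network of agents together. One of the cheapest rules lets an agent see only whether each neighbor lies above or below it. In continuous time this is the signum protocol \eqref{e:ct}. A digital controller that reads the signs every $h$ seconds and holds its input in between produces the sampled protocol \eqref{e:dt}:
\begin{equation}\label{e:ct}
\dot x_i(t)=\sum_{j\in\V}w_{ji}\sg\big(x_j(t)-x_i(t)\big),\qquad i\in\V,
\end{equation}
\begin{equation}\label{e:dt}
x_i(k+1)=x_i(k)+h\sum_{j\in\V}w_{ji}\sg\big(x_j(k)-x_i(k)\big),\qquad i\in\V.
\end{equation}
Here $w_{ji}\ge0$ is the weight that agent $i$ gives to agent $j$.

On connected undirected graphs the two systems behave alike. The first reaches consensus in finite time \cite{CLX}. The second is a subgradient method and approaches a neighborhood of consensus that shrinks with $h$ \cite{ZYB}. For arbitrary directed graphs, Li, Wang and Li \cite{LWL} proved that all generalized solutions of \eqref{e:ct} reach consensus if and only if an explicit Polarization Index is negative. Their solution concept lets every sign at a tie take any value in $[-1,1]$, independently of the others.

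However, the simulations in \cite{LWL} show behavior that this index does not determine. Under \eqref{e:dt}, a cluster can lock into a periodic chattering pattern, called there a Steady-State Waveform, and travel away from the agents that attract it. Smaller steps do not remove the effect, and the authors describe the outcome as unpredictable. Since \eqref{e:dt} is what a digital device executes, one would like a necessary and sufficient condition for it as well. We show that no computable condition exists.

Global stability is known to be undecidable for piecewise affine maps \cite{BBKPT}, saturated linear systems \cite{BBKT}, constrained random walks \cite{Gam} and, recently, homogeneous polynomial vector fields \cite{SLL}. The closest result for multi-agent systems is Chazelle's theorem that influence systems can be Turing complete \cite{Cha}. These constructions store the program in a freely chosen transition rule, in coefficients of both signs, or in a state-dependent graph. None of these is available in \eqref{e:dt}. Its graph is fixed, its switching surfaces are the hyperplanes $x_i=x_j$, each of its pieces is a translation, and every edge attracts. Moreover, its continuous-time counterpart has a decidable consensus problem. The computation has to come from the overshoot caused by sampling.

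The \textit{first} contribution is the undecidability theorem. It holds on a single strongly connected graph in which only one rational weight varies. It separates two extreme behaviors, namely agreement to within $O(h)$ in linear time from every initial state, and linear divergence from an open set. Every notion of consensus between these extremes is therefore undecidable.

The \textit{second} contribution is the mechanism. Chattering agents assemble a ruler, a clock and logic gates around a moving agent, and this happens from every initial state. We use several classical ideas: the prime-power coding of counters \cite{Min}, restarting a machine with a growing time budget \cite{BBKPT}, arithmetic by signals of different speeds \cite{DL}, the smoothing of a relay by dither \cite{ZS}, and self-stabilization \cite{Dij}. The work lies in realizing them with attractive comparisons alone, and in controlling all solutions, including those in which the computer is repeatedly broken up.

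Section~\ref{s:model} defines the consensus notions. Section~\ref{s:main} states the main result, Theorem~\ref{t:main}, and its consequences. Section~\ref{s:head} describes an idealized moving computer. Section~\ref{s:real} realizes it by agents and defines the network. Section~\ref{s:end} concludes. The longer proofs are in the appendices.

\subsection*{\textbf{Notation}}
We use $\sg(0)=0$, $z^+=\max\{z,0\}$, $\Delta y(k)=y(k+1)-y(k)$ and $\D{x}=\max_ix_i-\min_ix_i$. Agent $i$ \emph{follows $j$ with weight $w$} means that $w$ is added to $w_{ji}$. Constants, including those implied by $O(\cdot)$ and by the word ``bounded'', may depend on the network but never on the initial state. An \emph{absolute} constant depends on nothing.

\section{Dynamic Modeling}\label{s:model}
Let $\V=\{1,\dots,n\}$, and let $\W=[w_{ij}]$ be nonnegative with zero diagonal. The edge $(j,i)$ is present when $w_{ji}>0$. System \eqref{e:dt} has one solution for each $x(0)\in\mathbb R^n$. Its steps come from a finite set, so in general agreement can only be approximate.

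\begin{Definition}[Strong Practical Consensus / Linear Dissensus]
The matrix $\W$ achieves Strong Practical Consensus if there is a constant $C$ such that, for every $h>0$, every solution of \eqref{e:dt} satisfies
\begin{equation}\label{e:spc}
\D{x(k)}\le Ch\qquad\text{whenever}\qquad kh\ge C\big(\D{x(0)}+h\big).
\end{equation}
It exhibits Linear Dissensus if there is $c_0>0$ such that, for every $h>0$, the solutions starting in some nonempty open set satisfy $\liminf_{k\to\infty}\D{x(k)}/(kh)\ge c_0$.
\end{Definition}

If $x$ solves \eqref{e:dt}, then $x/h$ solves it with step $1$. We therefore take $h=1$ in all proofs, and both properties are unchanged when $\W$ is multiplied by a positive number. Also, $-x$ is a solution whenever $x$ is.

The simplest travelling waveform will be part of our network.

\begin{Example}\label{x:motor}
Let agent $i\in\{1,2,3\}$ follow agent $i+1$ (modulo $3$) with weight $3v$. Suppose that $x_1>x_2>x_3$ and $x_1-x_3<6v$. The next state is $(x_1-3v,x_2-3v,x_3+3v)$. Its order is $x_3>x_1>x_2$, and its range is again less than $6v$. The pattern thus repeats with shifted labels, and the mean state falls by $v$ at every step.
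\end{Example}

\section{Consensus Analysis}\label{s:main}
The Polarization Index is
\[
\mathbb P(\W)=\max_{V_1,V_2}\big[\mathbb A_u(V_1)+\mathbb A_u(V_2)\big],\qquad
\mathbb A_u(V)=\min_{i\in V}\Big[\sum_{j\in V}w_{ji}-\sum_{j\notin V}w_{ji}\Big],
\]
where $V_1,V_2$ range over disjoint nonempty subsets of $\V$. By \cite[Theorems 2 and 3]{LWL}, every generalized solution of \eqref{e:ct} satisfies
\begin{equation}\label{e:lwl}
\D{x(t)}\le\big(\D{x(0)}+\mathbb P(\W)t\big)^+,\qquad t\ge0.
\end{equation}
A standard compactness argument carries one half of the criterion over to \eqref{e:dt}.

\begin{Theorem}\label{t:suff}
If $\mathbb P(\W)<0$, then $\W$ achieves Strong Practical Consensus.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:suff}.
\end{proof}

Our main result shows that no computable refinement of this test is exact.

A \emph{two-counter machine} is a finite program acting on two nonnegative integers. An instruction increments a counter, or tests a counter and decrements it if it is positive, or halts. The next instruction is determined by the current one and the outcome of the test. On input $m$ the counters start at $(m,0)$.

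\begin{Theorem}\label{t:main}
For every two-counter machine $\M$ there exist a strongly connected directed graph with positive integer weights and no self-loops, an edge $e$, and a positive integer $\gamma$ with the following property. For $m\ge1$, let $\W_m$ be obtained by adding $\gamma\,250^{-m}$ to the weight of $e$.
\begin{enumerate}
\item[(i)] If $\M$ halts on input $m$, then $\W_m$ achieves Strong Practical Consensus.
\item[(ii)] Otherwise, $\W_m$ exhibits Linear Dissensus.
\end{enumerate}
\end{Theorem}
\begin{proof}
The network is defined in Section~\ref{s:real}. See Appendix~\ref{a:main} for its analysis.
\end{proof}

There is a two-counter machine whose set of halting inputs $m\ge1$ is undecidable \cite[Chapter 14]{Min}. In the two corollaries, $(\W_m)$ is the family attached to such a machine.

\begin{Corollary}\label{c:und}
Consider any property of weight matrices that follows from Strong Practical Consensus and is incompatible with Linear Dissensus. No algorithm decides, given $m$, whether $\W_m$ has this property. This applies to Strong Practical Consensus itself and, for any fixed $h>0$, to each of the following statements:
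\begin{itemize}
\item $\D{x(k)}$ is bounded along every solution;
\item $\D{x(k)}$ is bounded along the solution from almost every initial state;
\item $\D{x(k)}/k\to0$ along every solution.
\end{itemize}
\end{Corollary}
\begin{proof}
By Theorem~\ref{t:main}, the property holds for $\W_m$ exactly when the machine halts on $m$.
\end{proof}

In continuous time, \eqref{e:lwl} gives the explicit consensus time $\D{x(0)}/|\mathbb P(\W)|$. This estimate has no sampled counterpart either.

\begin{Corollary}\label{c:time}
There is no computable sequence of integers $(C_m)_{m\ge1}$ such that \eqref{e:spc} holds with $C=C_m$ whenever $\W_m$ achieves Strong Practical Consensus.
\end{Corollary}
\begin{proof}
Given such a sequence, search for a rational initial state and a time that violate \eqref{e:spc} with $h=1$ and $C=C_m$. By Theorem~\ref{t:main}, the search succeeds exactly when the machine does not halt on $m$. Running it alongside the machine would decide halting.
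\end{proof}

\section{Computation by a Moving Agent}\label{s:head}
Unbounded memory must be stored in distances. We use a \emph{head} at height $H$ and five \emph{pebbles} that move toward it at constant speeds and are pushed along when it meets them. Three \emph{lower} pebbles lie at distances $a,b,f$ below the head. Two \emph{upper} pebbles lie at distances $c,d$ above it. These five nonnegative numbers are the \emph{gaps}. A \emph{move} $u\in\{-3,\dots,4\}$ changes them by
\begin{equation}\label{e:gaps}
\begin{aligned}
H'&=H+u,& a'&=(a+u-1)^+,& b'&=(b+u-3)^+,\\
f'&=(f+u-3+\vartheta)^+,\quad& c'&=(c-u-2)^+,\quad& d'&=(d-u-1)^+,
\end{aligned}
\end{equation}
where $\vartheta=250^{-m}/12$. The gaps $a,b,c$ do the arithmetic, $f$ supplies the input, and $d$ is a deadline.

After each move, a finite controller receives a report, \emph{empty} or \emph{nonempty}, on each gap. The reports on a gap are \emph{admissible} if they say empty whenever the gap is at most $1/4$, and nonempty whenever it is at least $3/4$.

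Add to $\M$ an instruction \textsf{load} that increments the first counter. The controller stores an instruction, a flag and some bounded auxiliary data. It works in \emph{rounds} made of the following stages. Each stage that is entered makes at least one move.
\begin{enumerate}
\item \textbf{Read.} Repeat $u=4$ until $c$ is reported empty, counting the moves modulo $6$. Treat the first counter as positive if the count is even, and the second as positive if it is divisible by $3$. If the instruction is to halt, go to Stop. Otherwise set $\lambda=125\lambda'$. Here $\lambda'$ is $2$ or $3$ for an increment of the first or second counter, $1/2$ or $1/3$ for a decrement, and $1$ for a test that finds zero.
\item \textbf{Stretch.} A block is one move $u=2$ followed by $12\lambda-2$ moves $u=3$. Repeat blocks until $b$ is reported empty at the end of a block. Then pass to the next instruction. The successor of \textsf{load} is \textsf{load} if $f$ is now reported empty, and the first instruction of $\M$ otherwise. If the flag is already up, schedule a Restart for this round. If it is down and $d$ is now reported empty, raise it.
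\item \textbf{Return.} Repeat $u=-3$ until $a$ is reported empty.
\item \textbf{Restart} (only if scheduled). Repeat $u=1$ until $b,c,f$ are all reported empty. Make one move $u=0$, lower the flag, and set the instruction to \textsf{load}.
\end{enumerate}
The mode \textbf{Stop} is never left. In it the controller makes the move $u=-1$ if $c$ and $d$ have both just been reported empty, and $u=0$ otherwise.

The controller does not depend on $m$. A \emph{fresh state} is the beginning of a round with instruction \textsf{load}, flag down, and $a=b=c=f=0$. In the next lemma, $s$ counts moves.

\begin{Lemma}\label{l:head}
Start from any controller state and any gaps in $[0,S]$.
\begin{enumerate}
\item[(a)] If the reports on $a$ are admissible, then, whatever the other reports are,
\[
H(s)\ge H(0)-a(0)+s/2-16
\]
for all $s$ up to and including the time at which Stop is entered.
\item[(b)] If all reports are admissible and $\M$ halts on $m$, then $H(s)\le H(0)-s+O(S+1)$ for all $s$.
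\item[(c)] If all reports are admissible, the initial state is fresh, and $\M$ does not halt on $m$, then Stop is never entered.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:head}.
\end{proof}

Thus the head climbs while it computes and sinks after it halts.

\section{Realization by the Signum Protocol}\label{s:real}
We first allow constant biases $\beta_i$ of either sign. On an agent set $U$ consider
\begin{equation}\label{e:bias}
\Delta x_i=\Phi_i(x):=\beta_i+\sum_{j\in U}w_{ji}\sg(x_j-x_i),\qquad w_{ji}\ge0.
\end{equation}

\begin{Theorem}\label{t:cluster}
There exist a rational $\eps\in(0,10^{-5})$, an integer $T$, and a system \eqref{e:bias} with rational parameters and no self-loops, whose agents include a head $o$, three lower pebbles and two upper pebbles. The input $m$ enters only through a term $-\vartheta\eps$ in the bias of one pebble. Every agent has a directed path to $o$, and the following hold.
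\begin{enumerate}
\item[(H1)] $\beta_o=-10\eps$ and $\sum_jw_{jo}=14\eps$.
\item[(H2)] The head has level $0$. Every other agent $i$ has a level in $\{1,2,3\}$ and a nonempty set of \emph{anchors} of the preceding level. No pebble is an anchor. If $i$ is strictly below all its anchors, then $\Phi_i\ge\eps$. If it is strictly above them all, then $\Phi_i\le-\eps$ for an upper pebble and $\Phi_i\le-25\eps$ for any other agent.
\item[(H3)] Let the upper pebbles move arbitrarily, and let all other agents obey \eqref{e:bias} and start within $r$ of the head. After $O(r+1)$ steps, the head executes the controller, one move every $T$ steps. We have $x_o=2H$ at the ends of moves, and $x_o$ is within $1/10$ of the linear interpolation in between. The reports on $a,b,f$ are admissible for a solution of \eqref{e:gaps} with initial values $O(r+1)$. A move $u=-1$ is made only if, eight steps before it begins, both upper pebbles were below $x_o+2$.
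\item[(H4)] If the upper pebbles also obey \eqref{e:bias} and start within $r$ of the head, then the statement about reports in (H3) holds for all five gaps.
\item[(H5)] There is an initial state with pairwise irrational coordinate differences from which, after one move, the head executes the controller from a fresh state with admissible reports.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:cluster}.
\end{proof}

To remove the biases, we let the agents of $U$ chase the cycle of Example~\ref{x:motor}. Choose an integer $\Omega$ with $\Omega\ge|\beta_i|+\sum_{j\in U}w_{ji}$ for all $i\in U$ and all $m$. Put
\[
v=\Omega+10^7,\qquad \kappa=\eps/4,\qquad v_0=v-\kappa .
\]
Add three \emph{motor} agents $1,2,3$. Motor agent $i$ follows agent $i+1$ (modulo $3$) with weight $3v$, and follows the head with weight $\kappa$. Each $i\in U$ keeps its weights, loses its bias, and follows agent $1$ with weight $v_0-\beta_i>0$. The result is a system \eqref{e:dt} on a strongly connected graph, and
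\begin{equation}\label{e:full}
\Delta x_i=-v_0+\Phi_i(x)+(v_0-\beta_i)\big(1+\sg(x_1-x_i)\big),\qquad i\in U.
\end{equation}
Agents above the motor therefore obey \eqref{e:bias} in a frame that falls at speed $v_0$.

Only one weight depends on $m$, through the term $\eps\,250^{-m}/12$. Clearing the denominators of the fixed parameters gives the family $\W_m$ of Theorem~\ref{t:main}.

If the computation never halts, the head recedes from a motor running at full speed. If it halts, the head catches up. The last term of \eqref{e:full} then scatters the agents, and they may reassemble in an arbitrary controller state. Appendix~\ref{a:main} shows that repeated accidents of this kind cannot build up a large disagreement.

\section{Conclusion}\label{s:end}
Synchronous sampling changes the consensus problem for the signum protocol on directed graphs from one with a closed-form answer into an undecidable one. A negative Polarization Index remains sufficient, but every decidable sufficient test misses some networks that converge in linear time. In the opinion model of \cite{LWL}, the same applies when individuals revise their opinions in simultaneous rounds: full knowledge of the trust network does not allow one to compute whether lasting polarization is possible.

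Our graph is very large and its weights are tuned. The theorem does not cover unweighted graphs, generic weights or other discretizations. It would be interesting to know whether the unweighted problem is decidable, and how few agents are needed for undecidability.

\appendix

\section{Proof of Theorem~\ref{t:suff}}\label{a:suff}
Put $\theta=2/|\mathbb P(\W)|$. We claim that there is $r_0\ge1$ such that $r=\D{x(0)}\ge r_0$ implies $\D{x(\lceil\theta r\rceil)}\le r/2$.

Otherwise take counterexamples with $r\to\infty$ and $\min_ix_i(0)=0$. Their rescalings $t\mapsto x(rt)/r$ are Euler polygons with step $1/r$ for the differential inclusion associated with \eqref{e:ct}. Its right-hand side is bounded, upper semicontinuous and has compact convex values. A subsequence therefore converges locally uniformly to a solution \cite[\S7]{Fil}. This solution has range $1$ at time $0$ and range at least $1/2$ at time $\theta$, contrary to \eqref{e:lwl}.

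By iteration, the range falls below $r_0$ within $O(r+1)$ steps. Steps are bounded, so whenever the range later reaches $r_0$ it is at most $r_0+O(1)$, and it falls below $r_0$ again in bounded time. This gives \eqref{e:spc}.

\section{Proof of Lemma~\ref{l:head}}\label{a:head}

\subsection*{Part (a)}
The position $P=H-a$ satisfies $P'=\min\{P+1,H'\}\ge P-3$. It rises by $1$ when $u\ge1$ or $a'>0$. Before Stop, the only possible exceptions are thus the last move of a Return and the last move of a Restart. A block has $12\lambda-1\ge499$ moves, so $s$ moves meet at most $s/499+2$ rounds. Hence
\begin{equation}\label{e:P}
H(s)\ge P(s)\ge P(0)+s-8(s/499+2)\ge P(0)+s/2-16 .
\end{equation}

\subsection*{Part (c)}
Suppose a round starts with $a=b=f=0$ and $c=6N$ for a positive integer $N$. We also allow $c=0$, in which case we put $N=1$. Then Read lasts $N$ moves. Unless Stop is entered, $\lambda N$ is an integer, and \eqref{e:gaps} gives the following values at the ends of the stages:
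\[
\begin{array}{l|c|cccc}
&\text{moves}&a&b&f&c\\\hline
\text{Read}&N&3N&N&(1+\vartheta)N&0\\
\text{Stretch}&(12\lambda-1)N&24\lambda N&0&12\vartheta\lambda N&0\\
\text{Return}&6\lambda N&0&0&0&6\lambda N
\end{array}
\]
The gaps $a,b,c$ are integers throughout, so their reports are unambiguous. The round replaces $N$ by $\lambda N$ in $18\lambda N$ moves. It therefore applies the current instruction to the exponents of $2$ and $3$ in $N$.

From a fresh state, let $N_j$ be the value of $N$ in round $j$, so that $N_1=1$. During loading, $\lambda=250$, and at the end of Stretch in round $j$ we have $f=250^{j-m}$. This is reported empty for $j<m$ and nonempty for $j=m$. So loading produces the counters $(m,0)$, after which $\M$ is simulated. The run can be interrupted only by a Restart, which leads to another fresh state. This proves (c).

\subsection*{Part (b)}
We first show that Stop or a fresh state is reached within $O(S+1)$ moves.

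Each stage reduces the gaps it waits for by at least $1$ per move or per block, until they vanish. No gap grows by more than $3$ per move. So any fixed number of rounds, begun with gaps $O(S+1)$, takes $O(S+1)$ moves. In particular, we may wait for the initial, possibly incomplete, round to end.

While $d$ stays positive, $H+d$ falls by $1$ per move. Since $H+d\ge P$, \eqref{e:P} shows that $d=0$ after one of the next $O(S+1)$ moves, unless Stop is entered first. That move is not in a Return, because a Return move gives $d\ge2$. Hence $d$ stays zero until the end of the current or next Stretch. A Restart follows in that round or the next, again unless Stop is entered. Just before its last move, $a,b,c,f$ are all less than $3/4$, and the move $u=0$ makes them zero. The state is then fresh.

Next we show that the deadline grows from one fresh state to the next. Let $d_0$ be its value at a fresh state, and suppose the flag is raised in round $j$. Since $\lambda>41$, the first $j$ rounds have at most $19N_{j+1}$ moves. As $d$ falls by at most $5$ per move,
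\[
d_0\le95N_{j+1}+1 .
\]
Unless Stop is entered, the Return of round $j+1$ ends with $c=6N_{j+2}$ and $d\ge12N_{j+2}$. The Restart makes $2N_{j+2}$ moves $u=1$ and one move $u=0$. The new deadline is therefore at least
\[
8N_{j+2}-1\ge328N_{j+1}-1\ge d_0+1 .
\]

Let $s_m$ be the number of moves that an uninterrupted run from a fresh state needs to reach Stop. If $d_0\ge5s_m+1$, the flag is never raised. Hence there are at most $5s_m+1$ interrupted runs, and the length of each is bounded in terms of $s_m$. So Stop is entered after $O(S+1)$ moves in total, at which time the gaps and $|H-H(0)|$ are $O(S+1)$.

In Stop, $\max\{c,d\}$ never increases. Apart from possibly the first move, $u=0$ occurs only when this maximum exceeds $1/4$, and it then falls by at least $1$ or becomes zero. So all but $O(S+1)$ moves are $u=-1$, which proves (b).

\section{Proof of Theorem~\ref{t:cluster}}\label{a:cluster}
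Encode the controller states by bit strings of a fixed length. Let seven of the bits, written $\xi_1,\dots,\xi_7\in\{\pm1\}$, give the current move through $u=(1+\sum_j\xi_j)/2$. Let $F$ be the length of the strings plus six, and put
\[
G=50\cdot3^F,\qquad R=50G,\qquad \eta=10^{-5}.
\]
We choose $\eps$ last. Write $y_i=x_i-x_o$. The head will satisfy (H1), and until it is defined we use only $|\Delta x_o|\le24\eps$.

\subsection{The ruler}
For a large integer $\nu$, put $L=2R$, $\delta=L/\nu$ and $\mu=\delta/(4\nu)$. Introduce a \emph{dither} agent $q$ and, for each $z\in\eta\mathbb Z\cap(-R,R]$, a \emph{mark} $[z]$, with
\[
\Delta x_q=\delta+L\sg(x_o-x_q),\qquad
\Delta x_{[z]}=\mu z/L+\mu\sg(x_q-x_{[z]}).
\]

\begin{Lemma}\label{l:ruler}
If $\nu$ is large enough and $\eps\le\mu/(100\nu)$, then after $O(r+1)$ steps every mark satisfies $|y_{[z]}-z|\le\eta$ forever.
\end{Lemma}
\begin{proof}
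We have $\Delta y_q=\delta'-L\sg y_q$ with $|\delta'-\delta|\le24\eps$. So $y_q$ enters $(-L,L+2\delta)$ within $O(r+1)$ steps and stays there.

Consider a later window of $\nu$ steps. In the estimates for this window, all implied constants are absolute. Let $\varrho_k\in[0,L)$ be the residue of $y_q(k)$ modulo $L$. Even at a tie, the residue advances by $\delta'$. So the $\varrho_k$ lie within $\delta/2$ of $\nu$ equally spaced points of the circle $\mathbb R/L\mathbb Z$. Let $\zeta$ be the value of $y_{[z]}$ at the start of the window. During the window, $y_{[z]}$ changes by at most $2\nu\mu=\delta/2$.

For all but $O(1)$ times $k$ in the window, $\varrho_k$ is at circular distance more than $4\delta$ from both $0$ and $\zeta$. At such a time, $y_q(k)$ is one of $\varrho_k$ and $\varrho_k-L$, and $y_q(k+1)$ is within $2\delta$ of the other. The signs seen by the mark at times $k$ and $k+1$ then add up to
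\[
\sg(\varrho_k-\zeta)+\sg(\varrho_k-L-\zeta).
\]
As a function of $\varrho_k$, this has at most two discontinuities on the circle. Its mean is $-2\bar\zeta/L$, where $\bar\zeta$ is the point of $[-L,L]$ nearest to $\zeta$. Hence the signs seen during the window add up to $-\nu\bar\zeta/L+O(1)$. The head moves by at most $\mu$ in the window, so $y_{[z]}$ changes by
\[
(\mu/\delta)\big(z-\bar\zeta+O(\delta)\big).
\]
Recall that $|z|\le L/2$. There is thus an absolute $K\ge1$ such that, for large $\nu$, a mark with $|\zeta-z|>K\delta$ moves toward $z$ by between $\mu$ and $\delta/2$. After $O(r+1)$ windows it stays within $(K+1)\delta$ of $z$. Take $\nu$ so large that $(K+1)\delta\le\eta$.
\end{proof}

Fix such a $\nu$, and assume from now on that the marks have settled.

\subsection{Programmed agents}
A \emph{profile} is a continuous piecewise linear function $\phi$ on $[-R,R]$ with rational data and slopes in $[-99,1]$. Then $\psi(y)=y-\phi(y)$ is nondecreasing and $100$-Lipschitz. A \emph{programmed agent} with profile $\phi$ follows each mark $[z]$ with weight $(\psi(z)-\psi(z-\eta))/2$ and has bias $-(\psi(R)+\psi(-R))/2$. It also has an extra input $I$, made of a constant and further weighted signs. We will always have $|\phi|+|I|\le R-2$, whatever the signs are.

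The marks and the bias together contribute $-\psi(-R)$ when the agent is below all marks. Passing above $[z]$ subtracts $\psi(z)-\psi(z-\eta)$, and a tie subtracts half as much. The contribution is therefore within $200\eta$ of $-\psi(\bar y)$, where $\bar y$ is the point of $[-R,R]$ nearest to the agent's relative position $y$. Including the motion of the head, the next relative position is
\begin{equation}\label{e:prog}
y'=y-\bar y+\phi(\bar y)+I+\mathrm{err},\qquad|\mathrm{err}|\le0.01 .
\end{equation}
Thus $y$ enters $[-R,R]$ within $O(r+1)$ steps and stays there. From then on $y'=\phi(y)+I+\mathrm{err}$.

Whether or not the marks have settled, the increment of the agent is at most $-2$ when it is above all marks, and at least $2$ when it is below them all.

\subsection{The clock}
Put $\Gamma=8G$. The programmed agent $p_0$ has profile
\[
\phi(y)=\min\{\max\{y,-\Gamma\},4\Gamma\}-3\Gamma/2,
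\]
and its extra input is to follow the mark $[4\Gamma]$ with weight $7\Gamma/2$.

Up to errors smaller than $0.02$, it acts as follows. Below this mark it goes from $y$ to $\max\{y,-\Gamma\}+2\Gamma$. Above the mark it goes to $-\Gamma$. At a tie it goes to $5\Gamma/2$, then to $9\Gamma/2$, then to $-\Gamma$. So after boundedly many steps it cycles through $-\Gamma,\Gamma,3\Gamma,5\Gamma$. The errors stay below $1$, since they are erased once per cycle. Shift time so that $p_0$ is near $-\Gamma$ when $k\equiv0\pmod4$.

For $j=1,2,3$, let $p_j$ have profile $0$ and follow $p_{j-1}$ with weight $(8-j)G$. By \eqref{e:prog}, $|y_{p_j}|\le(8-j)G+0.01$. So $p_j$ sees on which side of the head $p_{j-1}$ lies, and copies that side one step later. Eventually, for $j=0,\dots,3$,
\begin{equation}\label{e:pulse}
y_{p_j}(k)<-4G\ \text{ if }k\equiv j\pmod 4,\qquad y_{p_j}(k)>4G\ \text{ otherwise}.
\end{equation}

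\subsection{Gates}
A \emph{gate} is a programmed agent labelled even or odd. Its \emph{phase} at time $k$ is $k\bmod4$ if it is even, and $(k+2)\bmod4$ if it is odd. There are two kinds.

A \emph{logic gate} computes a Boolean function of at most $F$ gates of the opposite parity. It follows its $j$th input with weight $\omega_j=10\cdot3^{j-1}$. Put $E=\sum_j\omega_j<G/10$ and $\rho=1$. The points $G+\sum_j\omega_js_j$ with $s_j\in\{-1,0,1\}$ are distinct and at least $10$ apart. Within distance $1$ of each, the profile is $2$ or $-2$ according to the value of the function at $(s_j)$, with $0$ read as $-1$. The profile vanishes outside $[G-E-3,G+E+3]$ and is linear on the remaining intervals.

A \emph{sensor} is an even gate that follows one pebble with weight $1/4$. Put $E=0$, with $\rho=-1$ for a lower pebble and $\rho=1$ for an upper one. The profile is $2$ on $[G-0.3,G-0.2]$ and $-2$ on $[G-0.05,G+0.3]$. It vanishes outside $[G-3,G+3]$ and is linear on the remaining intervals.

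All these slopes lie in $[-99,1]$. For either kind, set
\[
(\theta_0,\theta_1,\theta_2,\theta_3)=(G,\,-E,\,2G,\,\rho+E).
\]
The gate follows, with weight $(2G-\theta_j)/2\ge0$, the clock agent that is low in its phase $j$. It also receives the constant $2G-\sum_j(2G-\theta_j)/2$. For arbitrary signs these terms add up to a number in $[-3G-1,2G]$, so eventually $|y|<4G$. By \eqref{e:pulse}, they then add up to exactly $\theta_j$ in phase $j$.

Consequently, whatever its other inputs do, the gate lies within $G/4$ of $0,G,0,2G$ in phases $0,1,2,3$, respectively. Its profile matters only in phase $1$.

Now follow a logic gate through one cycle. All positions are accurate to $0.01$.
\begin{itemize}
\item In phase $3$ its inputs are in phase $1$, hence below it, and contribute $-E$. The gate moves to $\rho=1$.
\item In phase $0$ it sees signs $s_j$ and moves to $G+\sum_j\omega_js_j$.
\item In phase $1$ its inputs are above it and contribute $E$. The gate moves to $\pm2$, according to the value of its function.
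\end{itemize}
So in phase $2$ it displays that value. In the same way, however its pebble moves, a sensor is within $0.26$ of $\rho$ in phase $0$. If it sees the sign $s$ there, it is within $0.01$ of $G+s/4$ in phase $1$. In phase $2$ it is within $0.26$ of $2$ if $s=-1$, and within $0.26$ of $-2$ otherwise.

When a logic gate is in phase $0$, at position $1$, its inputs are in phase $2$. It therefore reads their displayed values correctly.

\subsection{The controller and the head}
Represent a bit by an even logic gate that computes its update and an odd logic gate that copies the result. Let each sensor also be copied by an odd gate. This implements any synchronous Boolean network with fan-in at most $F$, with one update every four steps. The odd gates display the bits at times $k\equiv0\pmod4$. \emph{The number of bits has no effect on $G$, $R$ or $\nu$.}

We may therefore now choose a large integer $J$ and put
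\[
T=2^{J+2},\qquad \eps=2/T .
\]
Introduce bits $g_0,\dots,g_{J-1}$ and $t_1,\dots,t_J$, with $t_0$ constantly true and
\[
g_l'=g_l\oplus t_l,\qquad t_{l+1}'=t_l\wedge g_l .
\]
By induction on $l$, after a bounded time $t_l$ is true at exactly every $2^l$th update.

The state bits of the controller keep their values unless $t_J$ is true. When it is true, they perform one transition, using the five sensor bits as reports. A string that encodes no state is sent to the beginning of a round. Each state bit reads all state bits, the five sensor bits and $t_J$, which makes $F$ inputs. After a bounded time the controller thus makes one move every $T$ steps. The sensor readings that determine a move are taken eight steps before it begins.

The head has bias $-10\eps$ and follows the odd gates of $\xi_1,\dots,\xi_7$ with weight $2\eps$ each. These gates are above the head except in phase $2$. In four steps the head therefore moves by
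\[
-40\eps+2\eps\Big(21+\sum_j\xi_j\Big)=4\eps u .
\]
A move displaces it by exactly $T\eps u=2u$. Its path is within an absolute multiple of $\eps$ of the linear interpolation.

\subsection{The pebbles}
Give the pebbles of $a,b,f,c,d$ the parameters $\sigma=1,3,3,2,1$. Each follows the head with weight $(50+\sigma)\eps/2$. The bias is $(\sigma-50)\eps/2$ for a lower pebble and $(50-\sigma)\eps/2$ for an upper one. A pebble thus approaches the head at speed $\sigma\eps$ from its own side, and at speed $50\eps$ from the other side. Subtract $\vartheta\eps$ from the bias of the pebble of $f$, and from now on write $\sigma=3-\vartheta$ for it.

Let $\ell=x_o-x_i$ for a lower pebble $i$, and $\ell=x_i-x_o$ for an upper one. When $\ell>0$, the increment $\Delta\ell$ equals the \emph{free increment} $\pm\Delta x_o-\sigma\eps\ge-27\eps$. When $\ell\le0$, it lies between the free increment and $75\eps$. When $\ell<0$, it is at least $26\eps$. So after $O(r+1)$ steps, $\ell\ge-27\eps$ forever.

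Restart time at the beginning of a later move, and let $\Sigma(k)$ be the sum of the first $k$ free increments. Then $\ell(k)=\ell(0)+\Sigma(k)+\Lambda(k)$, where $\Lambda$ is nondecreasing and $\ell\le75\eps$ just after each increase of $\Lambda$. Hence
\[
-27\eps\le\Lambda(k)-\max_{j\le k}\big(-\ell(0)-\Sigma(j)\big)^+\le75\eps .
\]
Each recursion in \eqref{e:gaps} is solved exactly by the same running-maximum formula, with the maximum taken over the ends of moves. Over a move, $\Sigma$ changes by $2(\pm u-\sigma)$, and it is linear up to an absolute multiple of $\eps$. Start the gap at $\ell(0)^+/2$ and drive it by the moves actually made. At the ends of all moves, it then differs from $\ell/2$ by at most an absolute multiple of $\eps$.

Interpret a sensor as reporting nonempty when its pebble lies beyond it, and empty when the pebble lies on the other side. A tie may count either way. The report is nonempty if $\ell>1.26$ and empty if $\ell<0.74$. For $J$ large enough, the reports are therefore admissible, despite the delay of eight steps.

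\subsection{Verification}
Property (H1) holds by definition. For (H2), the dither and the pebbles have level $1$ and anchor $o$. The marks have level $2$ and anchor $q$. The programmed agents have level $3$, and their anchors are the marks. The required bounds follow from the increments given above and from $\mu/2\ge25\eps$.

Properties (H3) and (H4) have been proved. Indeed, a pebble influences only its own sensor, and the analysis of the gates allowed arbitrary pebble motion.

The dither feeds the marks, the marks feed $p_1$, and each clock agent feeds all gates of at least one parity. Each pebble feeds its sensor. Every gate has a path to the odd gates of $\xi_1,\dots,\xi_7$, which feed $o$. So every agent has a path to $o$.

For (H5), start with pairwise irrational differences. They stay irrational because all increments are rational. Wait until everything has settled and a move begins. Reposition the odd gates of the state bits near $\pm2$ so that they encode the last move of a Restart, and put all pebbles within $\eps$ of the head. Choose the new positions so that all differences remain irrational. The ruler, the clock and the gate cycles are undisturbed, and the move $u=0$ produces a fresh state.

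\section{Proof of Theorem~\ref{t:main}}\label{a:main}
We work with the network of Section~\ref{s:real} before denominators are cleared. The following fact, immediate by induction, is used repeatedly. If $\Delta y\le A$ always, with $A\ge0$, and $\Delta y\le-\alpha<0$ whenever $y>Y$, then
\begin{equation}\label{e:chase}
y(k)\le\max\{y(0)-\alpha k,\ Y+A\}.
\end{equation}
All increments in the network are bounded. Write $\bar x=(x_1+x_2+x_3)/3$, $X_i=x_i-\bar x$ and $r=\D{x(0)}$.

\begin{Lemma}\label{l:motor}
We always have $|\Delta\bar x|\le v_0+\eps/2$. After $O(r+1)$ steps, $|X_i|\le200v$ for $i=1,2,3$ forever. On any later time interval in which $X_o>200v$, after at most $10^7$ steps one of the following holds until the interval ends:
\begin{enumerate}
\item the motor is \emph{fast}, meaning that $\Delta\bar x=-v_0$ at every step;
\item the motor is \emph{slow}, meaning that $\Delta\bar x$ has period at most $10^7$ and mean at least $-v_0+1$.
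\end{enumerate}
\end{Lemma}
\begin{proof}
Put $D_i=x_{i+1}-x_i$ and $s_i=\sg D_i$, with indices modulo $3$. Since $\sum_iD_i=0$, we have $\sum_is_i\in\{-1,0,1\}$. So $|\Delta\bar x|\le v+\kappa=v_0+\eps/2$.

Next, $\Delta D_i=3v(s_{i+1}-s_i)+e_i$ with $|e_i|\le2\kappa$. Every product $D_i(s_{i+1}-s_i)$ is nonpositive. If $|D_i|$ is maximal, then $D_iD_{i+1}\le0$, so that product is at most $-\|D\|_\infty$. Therefore
\[
\Delta\|D\|_2^2\le-6v\|D\|_\infty+12\kappa\|D\|_\infty+3(7v)^2\le-5v\|D\|_\infty+147v^2 .
\]
It follows that $\|D\|_2$ falls by at least $v$ whenever it exceeds $170v$. It never rises by more than $13v$, so \eqref{e:chase} gives the second claim.

While $X_o>200v$, the head pulls all three motor agents equally. Then $D$ evolves autonomously in a coset of $3v\mathbb Z^3$, and it can take fewer than $10^7$ values. So it becomes periodic within $10^7$ steps, with period at most $10^7$. Also $\Delta\bar x=\kappa+v\sum_is_i$. Either $\sum_is_i=-1$ throughout the period, or the mean of $\Delta\bar x$ is at least $-v_0+v/10^7\ge-v_0+1$.
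\end{proof}

\subsection*{Proof of (ii)}
Take the solution of \eqref{e:bias} given by (H5). By Lemma~\ref{l:head}(a) and (c), it satisfies $x_o(k)\ge x_o(0)+k/T-O(1)$. By (H2), \eqref{e:chase} and induction on the level, all its coordinates are bounded below.

Place the motor far below these coordinates, in a configuration as in Example~\ref{x:motor}. While the motor stays below $U$, the head adds $\kappa$ to the increment of each motor agent. The motor then keeps its pattern and falls at speed $v_0$. By \eqref{e:full}, the agents of $U$ follow the chosen solution shifted by $-v_0k$. By induction, the motor stays below them forever. Hence $\liminf_k\D{x(k)}/k\ge1/T$.

We may choose the motor positions so that all coordinate differences are irrational. All increments lie in $Q^{-1}\mathbb Z$ for some integer $Q$, so the differences stay uniformly away from zero. A sufficiently small change of $x(0)$ therefore changes no sign at any time. This proves Linear Dissensus.

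\subsection*{Proof of (i)}
Assume that $\M$ halts on $m$, and take any solution.

\smallskip\noindent\emph{Step 1: the head controls all agents except the upper pebbles.}
By (H1), $|\Delta x_o|\le v_0+24\eps$. So $\hat x=\max\{x_o,\bar x+200v\}$ falls by at most $v_0+24\eps$ per step. Wait until the motor is confined as in Lemma~\ref{l:motor}.

Let $i\in U\setminus\{o\}$ not be an upper pebble. If $i$ is above $\hat x$ and above all its anchors, then $\Delta x_i\le-v_0-25\eps$ by \eqref{e:full} and (H2). Apply \eqref{e:chase} to $x_i-\hat x$, level by level. Then apply the same argument to the solution $-x$. We obtain a time $k_0=O(r+1)$ and a constant $C_1$ such that
\begin{equation}\label{e:hull}
|X_i(k)|\le|X_o(k)|+C_1\qquad\text{for $k\ge k_0$ and all $i$ except the upper pebbles}.
\end{equation}
For an upper pebble $i$ and $k\ge k_0$, (H2) and Lemma~\ref{l:motor}, applied to $x$ and to $-x$, give
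\begin{equation}\label{e:upper}
\begin{aligned}
X_i>\max\{X_o,200v\}&\ \Longrightarrow\ \Delta X_i\le-\eps/2,\\
X_i<\min\{X_o,-200v\}&\ \Longrightarrow\ \Delta X_i\ge\eps/2 .
\end{aligned}
\end{equation}

Put $Z=200v+4\Omega$, and call a time $k\ge k_0$ a \emph{visit} if $|X_o(k)|\le Z$. Since $|\Delta X_o|<2Z$, the sign of $X_o$ is constant on any interval without visits. By symmetry, we may take it to be positive when we study such an interval.

\smallskip\noindent\emph{Step 2: after any time $k\ge k_0$, a visit occurs within $O(\D{x(k)}+1)$ steps.}
Consider an interval starting at $k$ on which $X_o>Z$. On it, $\Delta x_o\le-v_0+4\eps$. If the motor is slow, then $X_o$ falls at mean rate at least $1/2$. The interval then has length $O(X_o(k))$.

Suppose that the motor is fast. By \eqref{e:full}, $\Delta X_i\ge\Phi_i(X)$ for $i\in U$, with equality when $X_i>200v$. Take an agent of level $l$ whose anchors stay above $Z-(l-1)\Omega$. By (H2), it rises by at least $\eps$ whenever it is not above that height, and it never falls by more than $\Omega$. So it reaches the region above $Z-l\Omega$ and stays there.

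By induction on $l$, after $O(\D{x(k)}+1)$ steps all agents of $U$ stay above $Z-3\Omega>200v$. From then on $X$ obeys \eqref{e:bias}. By (H4) and Lemma~\ref{l:head}(b), $X_o$ falls to $Z$ within $O(\D{x(k)}+1)$ further steps.

\smallskip\noindent\emph{Step 3: there is a constant $C_2$ such that, for consecutive visits $k<k'$ and each upper pebble $i$,}
\begin{equation}\label{e:visit}
|X_i(k')|\le\max\big\{|X_i(k)|-\eps(k'-k)/2,\ C_2\big\}.
\end{equation}
We may assume that $X_o>Z$ strictly between $k$ and $k'$. Then $X_o\ge-Z$ on $[k,k']$, so the required bound on $-X_i(k')$ follows from \eqref{e:upper} and \eqref{e:chase}. The bound on $X_i(k')$ follows in the same way whenever $X_o$ stays below a fixed constant on $[k,k']$. This covers intervals of bounded length. By Step 2, it includes the case of a slow motor.

So let the motor be fast. By \eqref{e:hull}, all $X_j(k+1)$ are bounded, except those of the upper pebbles. No pebble is an anchor. The argument of Step 2 therefore shows that, after a bounded time, all agents of $U$ other than the upper pebbles obey \eqref{e:bias} in the coordinates $X$. This time does not depend on where the upper pebbles are. After a further bounded time (H3) applies, with bounded initial values of $H=X_o/2$ and $a$.

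By Lemma~\ref{l:head}(a), there is a constant $s_0$ such that $X_o>Z+10$ after every number $s\ge s_0$ of moves, up to and including the entry into Stop. There are two cases.

Suppose first that the interval ends, or the controller is in Stop, by the end of move $s_0$. No move in Stop is upward. So $X_o$ is bounded on the whole interval, and we are done.

Otherwise, no visit can occur before Stop, because a move lowers $X_o$ by less than $7$. Hence Stop is entered with $X_o>Z+10$, and some move $u=-1$ begins before $k'$. Take the last such move, and let $k''$ be the time eight steps before it begins. Any later moves begun before $k'$ have $u=0$. Since $X_o(k')\le Z$, we get $X_o\le Z+3$ on $[k'',k']$. By (H3), $X_i(k'')\le Z+5$. Now \eqref{e:upper} and \eqref{e:chase} bound $X_i(k')$ from above by a constant. This proves \eqref{e:visit}.

\smallskip\noindent\emph{Step 4: conclusion.}
By Step 2, the first visit occurs at a time $O(r+1)$, when the range is $O(r+1)$. Iterating \eqref{e:visit} gives a time $k_1=O(r+1)$ after which both upper pebbles satisfy $|X_i|\le C_2$ at every visit. Together with \eqref{e:hull}, this bounds $\D{x}$ by a constant at every visit after $k_1$.

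By Step 2, the first of these visits occurs at a time $O(r+1)$, and the later ones follow at bounded intervals. Steps are bounded, so the range is bounded between them as well. This is \eqref{e:spc} for $h=1$, and scaling gives it for every $h>0$. \qed

\end{document}
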